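# Optimal Decentralized Constraint-Coupled Optimization Under Unknown Dual Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\sum_i(f_i(x_i)+g_i(x_i))+h(\sum_iA_ix_i)$ over a network, where each $f_i$ is smooth and strongly convex and $g_i,h$ are closed and convex. Li and Lau proved asymptotic convergence for this problem. They obtained accelerated linear rates when $h^*$ is smooth and, in addition, either $h^*$ is strongly convex or $g_i=0$ and a rank condition holds. We give one algorithm with explicit complexity bounds under none of these restrictions. Agent $i$ always needs only $O(\sqrt{\kappa_i}\log(1/\epsilon))$ gradients, where $\kappa_i$ is its own condition number. The numbers of matrix products and communication rounds adapt to the growth of the dual function, and neither the growth exponent nor its constant is an input. These numbers are $O(\epsilon^{-1/2})$ in general, and logarithmic in $1/\epsilon$ with accelerated constants under quadratic growth. Quadratic growth covers the three cases of Li and Lau and all piecewise linear-quadratic $g_i$ and $h$. We prove matching lower bounds in every growth regime. Adaptation costs $O(\log(1/\epsilon))$ network-wide sums of a scalar.

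**Index Terms:** Decentralized optimization, coupled constraints, error bounds, gradient sliding, adaptive restart, lower bounds.

## I. Introduction

Consider $n\ge2$ agents, indexed by $\mathcal I=\{1,\dots,n\}$, that communicate over a connected undirected graph $\mathcal G$ in order to solve

$$\min_{x_i\in\mathbb R^{d_i},\,i\in\mathcal I}\ \sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)+h\Big(\sum_{i=1}^nA_ix_i\Big).\tag{P1}$$

Only agent $i$ knows $f_i$, $g_i$ and $A_i\in\mathbb R^{p\times d_i}$, whereas every agent knows $h$. In resource allocation, $g_i$ encodes local limits and $h$ a shared budget. In vertical federated learning, $g_i$ is a regularizer and $h$ is the loss.

The main complexity theorem of Li and Lau [1, Theorem 3] assumes that the conjugate $h^*$ is smooth and that one of the following holds:

- **Case 1:** $h^*$ is strongly convex.
- **Case 2:** every $g_i=0$ and every $A_i$ has full row rank.
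- **Case 3:** every $g_i=0$ and $[A_1,\dots,A_n]$ has full row rank.

Smoothness of $h^*$ forces $h$ to be strongly convex. This excludes the indicator of a budget inequality, as well as the logistic, Huber and hinge losses. Local constraints are excluded unless $h$ is also smooth. For such problems, [1, Theorem 1] gives convergence of the primal iterates without a rate. We remove these restrictions and determine the complexity of (P1). Table I compares the linear rates.

**Table I.** Linear rates for proximal-friendly $h^*$, with the factor $\log(1/\epsilon)$ omitted.

| Method | Requirements | Gradients of $f_i$ | Matrix products | Rounds |
|---|---|---|---|---|
| MiD2A-iDAPG [1] | $h^*$ smooth; Case 1, 2 or 3 | $\tilde O(\sqrt{\kappa_f\bar\kappa})$ | $\tilde O(\sqrt{\bar\kappa})$ | $\tilde O(\sqrt{\bar\kappa\kappa_C})$ |
| MiD2A-LPD [1] | $h^*$ smooth; Case 1 | $\tilde O(\sqrt{\kappa_f+\bar\kappa})$ | $\tilde O(\sqrt{\kappa_f+\bar\kappa})$ | $\tilde O(\sqrt{(\kappa_f+\bar\kappa)\kappa_C})$ |
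| Yarmoshik et al. [4] | $g_i=0$; $h$ the indicator of a point | $O(\sqrt{\kappa_f})$ | $O(\sqrt{\bar\kappa})$ | $O(\sqrt{\bar\kappa\kappa_C})$ |
| **This paper** | quadratic dual growth | $\Theta(\sqrt{\kappa_i})$ | $\Theta(\sqrt{\kappa_D})$ | $\Theta(\sqrt{\kappa_D\kappa_C}\,(1+\log\chi))$ |

Here $\bar\kappa$ is the coupling condition number of the cited result, and $\tilde O$ hides logarithms of problem parameters. The other quantities are defined in Section III-A. They satisfy $\kappa_i\le\kappa_f$ and $\kappa_D\le\bar\kappa/\chi$ with $1\le\chi\le n$ (Remark 2). If $\kappa_D$ is unknown, the last row also uses the scalar sums discussed in Remark 1.

### A. Related Works

1. **Decentralized methods.** DCPA [2] and NPGA [3] converge linearly, without acceleration, under strong convexity of $h^*$ or rank conditions. Yarmoshik et al. [4] obtained optimal complexities for affine equality coupling with $g_i=0$, and [5], [6] treat mixtures of affine equality constraints. Error bounds give unaccelerated linear rates for polyhedral or piecewise linear-quadratic problems [7]–[9]. An accelerated method with sublinear rates for inequality coupling appears in [10].

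2. **Centralized methods.** Accelerated linear rates are known when $h$ is smooth, and for $g=0$ under a rank condition or affine constraints [11]–[14]. Kovalev and Borodich [15] separate the gradient and matrix complexities of smooth bilinear saddle-point problems.

We know of no earlier decentralized method that attains optimal separate complexities for general $g_i$ and $h$, even when the growth of the dual is known.

Our construction borrows several ideas:

- The reformulation builds on those of [1], [4].
- Chebyshev gossip comes from [16], and the use of extra gossip to replace local constants by global ones comes from [17].
- The inner iteration is that of Chambolle and Pock [18], combined with gradient sliding [19], [20] and a mixture of proximal terms as in Zhang and Jaillet [21].
- The final dual correction follows the hybrid proximal extragradient idea [22].
- Restarts under growth conditions, including adaptive ones, appear in [23]–[25].
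- The lower bounds split Nesterov's chain [26] between distant agents, as in [4], [16]. Centralized sublinear lower bounds are given in [27].

### B. Our Contributions

1. **Complexity bounds for every instance.** The gradient complexity is always logarithmic in $1/\epsilon$. The other costs are governed by the growth of the ordinary dual function on a sublevel set (Theorem 3).
2. **Adaptation to unknown growth.** One algorithm attains all these bounds at its last iterate. It is not given the growth exponent, the growth constant, the size of the solution or the target accuracy.
3. **Matching lower bounds.** The gradient, matrix and gossip complexities are optimal in each regime, including the factor $1+\log\chi$ (Theorem 4).

Section III develops the algorithms. Sections IV and V establish their rates and complexities, and Section VI gives the lower bounds. All proofs are in the appendices.

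## II. Preliminaries

### A. Notations

Unmarked norms are Euclidean or spectral. For a positive semidefinite matrix, $\underline\eta$, $\eta_+$ and $\overline\eta$ denote the smallest, smallest positive and largest eigenvalues. The indicator of a set $\mathcal X$ is $\iota_{\mathcal X}$. Bold vectors stack the agents' local vectors. We write

$$F(\mathbf x)=\sum_i(f_i+g_i)(x_i),\qquad A=[A_1,\dots,A_n],\qquad \mathbf A=\operatorname{diag}(A_1,\dots,A_n),$$

and $\mathbf J=\frac1n\mathbf 1\mathbf 1^\top\otimes I_p$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

### B. Convex Analysis

The conjugate of an $L$-smooth convex function is $1/L$-strongly convex. Define

$$\Gamma_v(o,\xi)=\|v-o\|^2-\|v-\xi\|^2-\|\xi-o\|^2,$$

which is concave in $\xi$. If $\varphi$ is convex, $c_j>0$, and $\xi$ minimizes $\varphi+\sum_j\frac{c_j}2\|\cdot-o_j\|^2$, then strong convexity gives

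$$\varphi(\xi)-\varphi(v)\le\sum_j\tfrac{c_j}2\,\Gamma_v(o_j,\xi)\quad\text{for all }v.\tag{1}$$

A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. We use the following published facts only in Lemma 2.

**Lemma 1.** Let $\varphi$ be closed, proper and convex, with minimum $\varphi_{\min}$ attained on a nonempty set $\mathcal X$.

1. Convex PLQ functions are preserved by conjugation, and by sums and linear substitutions whenever the result is proper [28, 10.22 and 11.14].
2. If $\varphi$ is PLQ, there are $c,r>0$ such that $\operatorname{dist}(v,\mathcal X)\le c\|\omega\|$ whenever $\omega\in\partial\varphi(v)$ and $\|\omega\|\le r$ [28, 12.30], [29].
3. If $\varphi$ is semialgebraic and $\mathcal X$ is bounded, there are $c>0$ and $r\ge1$ such that $\operatorname{dist}(v,\mathcal X)\le c(t+t^{1/r})$ for all $v$, where $t=\varphi(v)-\varphi_{\min}$ [30].

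## III. Algorithm Development

### A. Basic Assumptions

The following assumptions are in force throughout.

**Assumption 1.** Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with $\mu_i>0$. The functions $g_i$ and $h$ are closed, proper and convex, and the proximal maps of $g_i$ are available. Moreover, $h^*=h_1+h_2$, where $h_1$ is convex and $L_{h_1}$-smooth with an available gradient, and $h_2$ is closed, proper and convex with available proximal maps.

The choice $h_1=0$ is allowed, so $h^*$ need not be smooth.

**Assumption 2.** There is a pair $(\mathbf x^*,\lambda^*)$ with $-A^\top\lambda^*\in\partial F(\mathbf x^*)$ and $\lambda^*\in\partial h(A\mathbf x^*)$.

This is implied by the Slater condition assumed in [1].

**Assumption 3.** The gossip matrix $C$ is symmetric and positive semidefinite, its null space is spanned by $\mathbf 1$, and $c_{ij}=0$ for distinct nonadjacent agents.

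Put $\kappa_i=L_i/\mu_i$, $\kappa_f=\max_iL_i/\min_i\mu_i$ and $\kappa_C=\overline\eta(C)/\eta_+(C)$. The agents know $n$, $L_{h_1}$, $\overline\eta(C)$, $\eta_+(C)$, and numbers $L_A>0$ and $\chi\ge1$ such that

$$\Big\|\sum_i\frac{A_iA_i^\top}{\mu_i}\Big\|\le L_A,\qquad n\max_i\frac{\|A_i\|^2}{\mu_i}\le\chi L_A.\tag{2}$$

One can take $\chi=1$ by enlarging $L_A$. For the smallest $L_A$, one can take $\chi\le n$.

Each agent can replace $x_i$ by $\sqrt{\mu_i}\,x_i$ at no cost. **We therefore normalize $\mu_i=1$ and $L_i=\kappa_i$.** Thus $\|\mathbf x-\mathbf x^*\|^2$ stands for $\sum_i\mu_i\|x_i-x_i^*\|^2$ in the original variables.

The dual function is unaffected by this scaling. It is

$$D(\lambda)=F^*(-A^\top\lambda)+h^*(\lambda).$$

Its minimum is $D^*=-F(\mathbf x^*)-h(A\mathbf x^*)$, and its set of minimizers $\Lambda^*$ consists of the multipliers in Assumption 2. The initial error is measured by

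$$\Delta=\|\mathbf x^*\|^2+L_A\operatorname{dist}^2(0,\Lambda^*),$$

which we assume to be positive. The next condition is used only where it is mentioned.

**Condition 1 (dual growth).** For some $\theta\in(0,\frac12]$ and $H>0$,

$$\operatorname{dist}(\lambda,\Lambda^*)\le H\,(D(\lambda)-D^*)^\theta\quad\text{whenever }D(\lambda)\le D^*+2\Delta.$$

For $\theta=\frac12$ we speak of *quadratic growth* and write $\mu_D=2/H^2$ and $\kappa_D=L_A/\mu_D$. By raising $L_A$ or lowering $\mu_D$, we assume $\kappa_D\ge1$.

**Lemma 2.** Quadratic growth holds in each of the following situations.

1. The function $h^*$ is $\mu_{h^*}$-strongly convex with $\mu_{h^*}\ge0$, and $\mu_D:=\mu_{h^*}+\underline\eta\big(\sum_{i:\,g_i=0}A_iA_i^\top/L_i\big)$ is positive.
2. Every $g_i=0$, $h$ is the indicator of a point, and $A\ne0$. Here $\mu_D=\eta_+\big(\sum_iA_iA_i^\top/L_i\big)$.
3. All $g_i$ and $h$ are PLQ.

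If all $g_i$ and $h$ are semialgebraic and $\Lambda^*$ is bounded, then Condition 1 holds for some $\theta$ and $H$.

*Proof.* See Appendix A.

Part 1 contains Cases 1–3 with no smoothness of $h^*$. Part 3 contains polyhedral local and coupled constraints, $\ell_1$ penalties and hinge losses, with no rank condition and no further restriction on $f_i$. In Part 3 the constant $\mu_D$ is usually hard to estimate, which is why adaptation matters.

### B. A Premixed Saddle-Point Formulation

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K=\lceil\frac12\sqrt{\kappa_C}\ln(16\sqrt\chi)\rceil$. Set

$$\mathbf M=\mathsf T_K\Big(\frac{\kappa_C+1}{\kappa_C-1}\Big)^{-1}\,\mathsf T_K\Big(\frac{(\kappa_C+1)I-2C/\eta_+(C)}{\kappa_C-1}\Big)\otimes I_p .$$

If $\kappa_C=1$, set $\mathbf M=(I-C/\overline\eta(C))\otimes I_p=\mathbf J$. A product with $\mathbf M$ takes at most $K$ rounds. The standard Chebyshev estimate gives

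$$\mathbf M\mathbf J=\mathbf J\mathbf M=\mathbf J,\qquad\|\mathbf M-\mathbf J\|\le2e^{-2K/\sqrt{\kappa_C}}\le\frac1{8\sqrt\chi}.\tag{3}$$

Each agent keeps a multiplier $\lambda_i\in\mathbb R^p$ and a slack $z_i\in\mathbb R^p$. Put $\beta=\sqrt{L_A/n}$, $\mathbf P=I-\mathbf M$, $\mathbf u=(\mathbf x,\mathbf z)$ and $\mathbf w=(\mathbf u,\boldsymbol\lambda)$. Define

$$\mathbf B\mathbf u=\mathbf M\mathbf A\mathbf x-\beta\mathbf P\mathbf z,\qquad
\mathcal L(\mathbf u,\boldsymbol\lambda)=F(\mathbf x)+\langle\boldsymbol\lambda,\mathbf B\mathbf u\rangle-\frac1n\sum_ih^*(\lambda_i).$$

When $h^*$ is nonsmooth, the optimal slack need not be unique. We select one and track it with the linear map

$$\mathcal Z(\mathbf u)=\mathbf z+\beta^{-1}\mathbf P\mathbf B\mathbf u.$$

**Lemma 3.**

1. We have $\|(\mathbf M-\mathbf J)\mathbf A\|\le\beta/8$ and $\|\mathbf B\|\le2\beta$. The eigenvalues of $\mathbf P$ on $\operatorname{Null}(\mathbf J)$ lie in $[\frac78,\frac98]$.
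2. There is a unique $\mathbf z^*\in\operatorname{Null}(\mathbf J)$ such that $\mathbf u^*=(\mathbf x^*,\mathbf z^*)$ satisfies $\mathbf B\mathbf u^*=\mathbf J\mathbf A\mathbf x^*$. Moreover, $\|\mathbf z^*\|\le\|\mathbf x^*\|/7$ and $\mathcal Z(\mathbf u^*)=\mathbf z^*$.
3. If $\mathbf J\mathbf z=0$, then $\mathbf J\mathcal Z(\mathbf u)=0$ and $\|\mathcal Z(\mathbf u)\|^2\le\frac1{10}\|\mathbf u\|^2$.

*Proof.* See Appendix B.

### C. Restarted Primal–Dual Sliding

Let $\psi=\psi_1+\psi_2$, where $\psi_1$ is convex and $L_\psi$-smooth and $\psi_2$ is closed, proper and convex. The following local procedure answers $N$ inputs $\omega^1,\dots,\omega^N$, one at a time. Its number of gradient evaluations does not depend on $N$.

**Algorithm 1: Sliding$(\psi_1,\psi_2,v^0,a,N)$**

Set $T=\max\{1,\lceil2\sqrt{L_\psi/a}\rceil\}$, $\tau_t=t^2/T^2$, $\alpha_t=\tau_t-\tau_{t-1}$ and $r^0=\bar r^0=v^0$. For $1\le t\le T$ and $1\le k\le N$, let $\pi_{tk}$ be the length of the cell $(\tau_{t-1},\tau_t]\cap(\frac{k-1}N,\frac kN]$. Visit the nonempty cells from left to right, and do the following in each.

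1. If it is the first cell with this $t$, evaluate $\nabla\psi_1$ at $y^t=(\tau_{t-1}\bar r^{t-1}+\alpha_tr^{t-1})/\tau_t$.
2. If it is the first cell with this $k$, read $\omega^k$.
3. Let $\xi_{tk}$ be the minimizer of
$$\psi_2(\xi)+\langle\nabla\psi_1(y^t)+\omega^k,\xi\rangle+\frac a{2\alpha_t}\|\xi-r^{t-1}\|^2+\frac{aN}2\|\xi-v^{k-1}\|^2+a\|\xi-v^0\|^2.$$
4. If it is the last cell with this $t$, set $r^t=\alpha_t^{-1}\sum_{k'}\pi_{tk'}\xi_{tk'}$ and $\bar r^t=(\tau_{t-1}\bar r^{t-1}+\alpha_tr^t)/\tau_t$.
5. If it is the last cell with this $k$, answer $v^k=N\sum_{t'}\pi_{t'k}\xi_{t'k}$.

The procedure uses $T$ gradients of $\psi_1$ and fewer than $T+N$ proximal maps of $\psi_2$. Either of $T$ and $N$ may be the larger.

**Lemma 4.** Let $\bar v=\frac1N\sum_{k=1}^Nv^k$. For all inputs and all $v\in\operatorname{dom}\psi$,

$$\begin{aligned}\psi(\bar v)-\psi(v)+\frac1N\sum_k\langle\omega^k,v^k-v\rangle\le{}&a\Gamma_v(v^0,\bar v)+a\|v-v^0\|^2\\&-\frac a2\Big(\|v-r^T\|^2+\|v-v^N\|^2+\sum_k\|v^k-v^{k-1}\|^2\Big).\end{aligned}$$

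*Proof.* See Appendix C.

**Algorithm 2: Restarted Primal–Dual Sliding (RPS)**

The input is a nondecreasing sequence of positive integers $\nu_s$. Start from $\mathbf w_0=0$. Epoch $s=0,1,\dots$ proceeds as follows.

1. Set $N=24\nu_s$, $a=\frac1{64}$, $b_s=\frac{4\beta^2}{9\nu_s^2}$, $\mathbf u^{-1}=\mathbf u^0=\mathbf u_s$ and $\boldsymbol\lambda^0=\boldsymbol\lambda_s$.
2. Agent $i$ starts a primal procedure Sliding$(f_i,g_i,(x_i^0,z_i^0),a,N)$, with $f_i$ and $g_i$ regarded as constant in $z_i$. It also starts a dual procedure Sliding$(h_1/n,h_2/n,\lambda_i^0,b_s,N)$.
3. For $k=1,\dots,N$, the dual procedures read $-\mathbf B(2\mathbf u^{k-1}-\mathbf u^{k-2})$ and answer $\boldsymbol\lambda^k$. Then the primal procedures read $\mathbf B^\top\boldsymbol\lambda^k$ and answer $\mathbf u^k$.
4. Let $\bar{\mathbf w}_s=\frac1N\sum_{k=1}^N(\mathbf u^k,\boldsymbol\lambda^k)$, and let $\mathbf r$ stack the final points $r^T$ of the dual procedures. Set
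$$\check{\boldsymbol\lambda}_s=\frac12\Big(\mathbf r+\boldsymbol\lambda^N+\frac{\mathbf B(\mathbf u^N-\mathbf u^{N-1})}{b_sN}\Big).$$
5. Update
$$\mathbf x_{s+1}=\bar{\mathbf x}_s,\qquad\mathbf z_{s+1}=\mathcal Z(\bar{\mathbf x}_s,\mathbf z_s),\qquad\boldsymbol\lambda_{s+1}=\tfrac12(\bar{\boldsymbol\lambda}_s+\check{\boldsymbol\lambda}_s).$$

Only the products with $\mathbf M$ require communication. By Lemma 3, $\mathbf J\mathbf z_s=0$ for all $s$.

### D. Adaptive Restarted Primal–Dual Sliding

Put $\gamma_s=\frac92b_s=2\beta^2/\nu_s^2$. Define a norm and a computable residual by

$$\|\mathbf w\|_s^2=\|\mathbf u\|^2+\gamma_s\|\boldsymbol\lambda\|^2,\qquad\rho_s^2=\|\mathbf w_{s+1}-\mathbf w_s\|_s^2+\|\bar{\mathbf w}_s-\mathbf w_s\|_s^2.$$

The number $\rho_s^2$ is a sum of one local scalar per agent.

**Algorithm 3: Adaptive RPS (ARPS)**

Run RPS in stages $j=0,1,\dots$, with $\nu_s=2^j$ in stage $j$. Number the epochs within a stage $0,1,2,\dots$. After each of the epochs numbered $80,160,\dots$, test whether the current residual is at most half of the residual 80 epochs earlier. At the first failure, begin the next stage from the current iterate.

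We have not tried to optimize the numerical constants.

## IV. Convergence Analysis: Convergence Rates

Write

$$\operatorname{gap}(\bar{\mathbf w},\mathbf w)=\mathcal L(\bar{\mathbf u},\boldsymbol\lambda)-\mathcal L(\mathbf u,\bar{\boldsymbol\lambda}),\qquad|\mathbf w|_s^2=a\|\mathbf u\|^2+b_s\|\boldsymbol\lambda\|^2.$$

**Lemma 5.** For every $\mathbf w$ at which $F(\mathbf x)$ and all $h^*(\lambda_i)$ are finite,

$$\operatorname{gap}(\bar{\mathbf w}_s,\mathbf w)\le2|\mathbf w-\mathbf w_s|_s^2-|\mathbf w-\bar{\mathbf w}_s|_s^2-|\bar{\mathbf w}_s-\mathbf w_s|_s^2-b_s\|\boldsymbol\lambda-\check{\boldsymbol\lambda}_s\|^2.\tag{4}$$

*Proof.* See Appendix D.

Let $\mathcal W^*=\{(\mathbf u^*,\mathbf 1\otimes\lambda^*):\lambda^*\in\Lambda^*\}$. Decompose $\bar{\boldsymbol\lambda}_s=\mathbf 1\otimes\hat\lambda_s+\mathbf e_s$ with $\mathbf J\mathbf e_s=0$, and define

$$\Phi_s=\min_{\mathbf w^*\in\mathcal W^*}\|\mathbf w_s-\mathbf w^*\|_s^2,\qquad U_s=\|\mathbf u_s-\mathbf u^*\|^2,\qquad G_s=D(\hat\lambda_s)-D^*,$$

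$$E_s=\tfrac34U_s+G_s+\beta^2\|\mathbf e_s\|^2+\tfrac{\gamma_s}2\|\bar{\boldsymbol\lambda}_s-\boldsymbol\lambda_s\|^2.$$

The next lemma shows that no epoch moves away from $\mathcal W^*$, even if $\nu_s$ is much too small.

**Lemma 6.** Every $\mathbf w^*\in\mathcal W^*$ satisfies $\operatorname{gap}(\bar{\mathbf w}_s,\mathbf w^*)\ge0$ and

$$\|\mathbf w_{s+1}-\mathbf w^*\|_s^2\le\|\mathbf w_s-\mathbf w^*\|_s^2-E_s.\tag{5}$$

Consequently, $\Phi_{s+1}\le\Phi_s-E_s$ and $\Phi_s\le\Phi_0\le2\Delta$.

*Proof.* See Appendix E.

### A. Convergence in the General Case

**Theorem 1.** If $\nu_0=1$ and $\nu_{s+1}\in\{\nu_s,2\nu_s\}$, then $\mathbf x_s\to\mathbf x^*$ and

$$\|\mathbf x_s-\mathbf x^*\|^2\le\Phi_s\le8\Delta/\nu_s^2.$$

*Proof.* See Appendix F.

### B. Convergence Rates Under Dual Growth

**Theorem 2.** Under Condition 1, every epoch satisfies

$$E_s\ge\Phi_s/8\qquad\text{or}\qquad\nu_s^2\,\Phi_s^{1-2\theta}<8L_AH^2.\tag{6}$$

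In particular, under quadratic growth, RPS with $\nu_s\equiv\lceil4\sqrt{\kappa_D}\rceil$ satisfies $\|\mathbf x_s-\mathbf x^*\|^2\le2\Delta(7/8)^s$.

*Proof.* See Appendix F.

## V. Convergence Analysis: Overall Complexities

### A. Cost and Residual of an Epoch

In epoch $s$, agent $i$ evaluates $\nabla f_i$ exactly $\lceil16\sqrt{\kappa_i}\rceil$ times, and evaluates $\nabla h_1$ at most $1+3\nu_s\sqrt{L_{h_1}/L_A}$ times. Each proximal count exceeds the corresponding gradient count by at most $24\nu_s$. The epoch also uses $O(\nu_s)$ products with $\mathbf A$, $\mathbf A^\top$ and $\mathbf M$.

**Lemma 7.** Suppose that $\nu_{s+1}\in\{\nu_s,2\nu_s\}$. There is an absolute constant $c_0\ge1$ such that

$$\rho_s\le6\sqrt{\Phi_s},\qquad E_s\le2\rho_s\sqrt{\Phi_s},\qquad\rho_{s+1}\le c_0\rho_s.$$

*Proof.* See Appendix G.

By the last inequality, a change of stage loses only a constant factor of the progress already made.

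### B. Overall Complexities of ARPS

Let $\mathcal N(\epsilon)$ be any of the following quantities that applies to the instance:

$$\mathcal N(\epsilon)=\begin{cases}\sqrt{\Delta/\epsilon},&\text{(i) always},\\[1mm]
\log\dfrac\Delta\epsilon+\dfrac{H\sqrt{L_A}}{1-2\theta}\,\epsilon^{\theta-1/2},&\text{(ii) under Condition 1 with }\theta<\frac12,\\[3mm]
\sqrt{\kappa_D}\,\log\Big(2+\dfrac{\Delta}{\kappa_D\epsilon}\Big),&\text{(iii) under quadratic growth}.\end{cases}$$

**Theorem 3 (main result).** Let Assumptions 1–3 hold and let $0<\epsilon\le\Delta/2$. There is $S=O(\log(\Delta/\epsilon))$ such that the iterates of ARPS satisfy $\|\mathbf x_s-\mathbf x^*\|^2\le\epsilon$ for all $s\ge S$. The first $S$ epochs have the following total costs.

| Resource | Cost |
|---|---|
| $\nabla f_i$ | $O\big(\sqrt{\kappa_i}\log(\Delta/\epsilon)\big)$ |
| Products with $\mathbf A$ and $\mathbf A^\top$ | $O(\mathcal N(\epsilon))$ |
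| Gossip rounds | $O\big(\sqrt{\kappa_C}\,(1+\log\chi)\,\mathcal N(\epsilon)\big)$ |
| $\operatorname{prox}_{g_i}$ | $O\big(\sqrt{\kappa_i}\log(\Delta/\epsilon)+\mathcal N(\epsilon)\big)$ |
| $\nabla h_1$, per agent | $O\big(\log(\Delta/\epsilon)+\sqrt{L_{h_1}/L_A}\,\mathcal N(\epsilon)\big)$ |
| $\operatorname{prox}_{h_2}$, per agent | $O\big((1+\sqrt{L_{h_1}/L_A})\,\mathcal N(\epsilon)\big)$ |
| Network-wide scalar sums | $O(\log(\Delta/\epsilon))$ |

The algorithm uses none of $\theta$, $H$, $\mu_D$, $\Delta$ and $\epsilon$.

*Proof.* See Appendix H.

**Remark 1 (scalar sums).** An exact scalar sum takes $O(\operatorname{diam}\mathcal G)$ rounds, by flooding or along a breadth-first spanning tree. We have $\operatorname{diam}\mathcal G=O(\sqrt{\kappa_C}\log n)$, because a Chebyshev gossip matrix with error below $1/n$ has only positive entries.

The sums are therefore of lower order in regimes (i) and (ii) as $\epsilon\to0$. In regime (iii), they fit within the bound of Table I whenever $\sqrt{\kappa_D}(1+\log\chi)\ge\log n$. If $\mu_D$ is known, as the corresponding constants are in [1] and [4], then Theorem 2 gives the last row of Table I with no scalar sums.

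**Remark 2 (comparison with [1] and [4]).** Return to the original variables. Take equality in (2) and take $\mu_D$ from Lemma 2. With $\mu_f=\min_i\mu_i$,

$$\chi\kappa_D\le\frac{n\|\mathbf A\|^2}{\mu_f\mu_D}.$$

The right side is at most the number $\bar\kappa$ of Table I in every case:

- In Case 1, $\bar\kappa=n\|\mathbf A\|^2/(\mu_f\mu_{h^*})$, and $\mu_D\ge\mu_{h^*}$.
- In Cases 2 and 3, $\bar\kappa=\kappa_f\|\mathbf A\|^2/\underline\eta(\mathbf A\mathbf A^\top+\mathbf R)$, where $\mathbf R$ vanishes on consensus vectors. Testing on these vectors bounds the denominator by $\underline\eta(AA^\top)/n$.
- In [4], $\bar\kappa=\kappa_fn\|\mathbf A\|^2/\eta_+(AA^\top)$.

If $L_A$ must be raised to $\mu_D$, read $\bar\kappa$ as $\max\{1,\bar\kappa\}$.

We thus remove the factor $\sqrt{\bar\kappa}$ from the gradient count of MiD2A-iDAPG, together with its hidden logarithms. Relative to both [1] and [4], the matrix bound improves by a factor $\sqrt\chi$ and the gossip bound by a factor of order $\sqrt\chi/(1+\log\chi)$. For example, if each row of $A$ involves at most $r$ agents, then $\chi\ge n/r$. The lower bound of [4] is a worst case over $\chi$, so it is consistent with this gain.

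## VI. Lower Bounds

We use a linear-span model, as in [4], [16]. Each agent starts with zero vectors in $\mathbb R^{d_i}$ and $\mathbb R^p$. It may form linear combinations of stored vectors. It may also apply $\nabla f_i$, $A_i$, $A_i^\top$, $\nabla h_1$, and proximal maps of $g_i$ and $h_2$ with any stepsize. In one round it may send any stored vectors in $\mathbb R^p$ to its neighbors. Its output must be a stored vector. Simultaneous local operations of one type count once.

**Theorem 4.** Fix $\kappa_C\ge64$, $\chi\ge1$, $L_A,\Delta>0$, a local condition number $\kappa_i\ge96$, and one of the regimes (i)–(iii) with its parameters. In regime (iii), let $\kappa_D\ge96$. For all sufficiently small $\epsilon$ and each item below, there is an instance obeying these parameter bounds on which every algorithm in the model needs the stated amount to reach $\|\mathbf x-\mathbf x^*\|^2\le\epsilon$:

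1. $\Omega(\mathcal N(\epsilon))$ matrix products and $\Omega\big(\sqrt{\kappa_C}(1+\log\chi)\mathcal N(\epsilon)\big)$ rounds;
2. $\Omega(\mathcal N(\epsilon))$ proximal steps on the functions $g_i$;
3. $\Omega(\sqrt{\kappa_i}\log(\Delta/\epsilon))$ evaluations of $\nabla f_i$.

In regime (ii), the constants may depend on $\theta$. In regime (iii), the instance for item 1 can be chosen in Case 1, or in Cases 2 and 3 with $h$ the indicator of a point.

*Proof.* See Appendix I.

Items 2 and 3 show that our bound is also optimal when gradients of $f_i$ and proximal maps of $g_i$ are counted together, as they are in [1].

## VII. Conclusions

The matrix and communication complexities of (P1) are governed by the growth of its dual function, while each agent's gradient complexity is that of its own uncoupled problem. ARPS attains these complexities without knowing the growth, at the cost of logarithmically many scalar sums. The results are theoretical, and the absolute constants are large. It remains open whether adaptation is possible with gossip alone, and whether the bounds extend to directed graphs.

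## Appendix A: Proof of Lemma 2

If $g_i=0$, then $f_i^*(-A_i^\top\lambda)-\|A_i^\top\lambda\|^2/(2L_i)$ is convex in $\lambda$. In Part 1, $D$ is therefore $\mu_D$-strongly convex, which implies quadratic growth.

For the other claims, replace each $f_i$ by its quadratic majorant

$$f_i(x_i^*)+\langle\nabla f_i(x_i^*),x_i-x_i^*\rangle+\tfrac{L_i}2\|x_i-x_i^*\|^2,$$

and let $\tilde D$ be the resulting dual function. Conjugation reverses order, so $\tilde D\le D$. The values and gradients at $\mathbf x^*$ are unchanged, and hence so are the optimality conditions there. Thus $\tilde D$ has minimum $D^*$ and minimizer set $\Lambda^*$. It suffices to prove growth for $\tilde D$.

In Part 2, $\tilde D$ is quadratic with Hessian $\sum_iA_iA_i^\top/L_i$, which gives the claim.

In Part 3, $\tilde D$ is PLQ. Take $c,r$ from Lemma 1(2) and put $\alpha=4\Delta/r^2$. Suppose that $t=\tilde D(\lambda)-D^*\le2\Delta$, and let $\lambda'=\operatorname{prox}_{\alpha\tilde D}(\lambda)$. Then $\|\lambda-\lambda'\|\le\sqrt{2\alpha t}$. The subgradient $(\lambda-\lambda')/\alpha\in\partial\tilde D(\lambda')$ has norm at most $\sqrt{2t/\alpha}\le r$. Therefore

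$$\operatorname{dist}(\lambda,\Lambda^*)\le\big(\sqrt{2\alpha}+c\sqrt{2/\alpha}\big)\sqrt t.$$

For the last claim, $\tilde D$ is semialgebraic by the Tarski–Seidenberg theorem. Lemma 1(3), restricted to $t\le2\Delta$, gives Condition 1 with $\theta=\min\{1/2,1/r\}$. ∎

## Appendix B: Proof of Lemma 3

By (2), $\|\mathbf A\|\le\beta\sqrt\chi$ and $\|\mathbf J\mathbf A\|=\|A\|/\sqrt n\le\beta$. Now (3) gives $\|(\mathbf M-\mathbf J)\mathbf A\|\le\beta/8$, the eigenvalue bounds for $\mathbf P$, and $\mathbf P\mathbf J=\mathbf J\mathbf P=0$. Both blocks of $\mathbf B$ have norm at most $9\beta/8$, so $\|\mathbf B\|\le2\beta$.

The equation for $\mathbf z^*$ reads $\beta\mathbf P\mathbf z^*=(\mathbf M-\mathbf J)\mathbf A\mathbf x^*$. Its right side lies in $\operatorname{Null}(\mathbf J)$, where $\mathbf P$ has an inverse of norm at most $8/7$. This and $\mathbf P\mathbf J=0$ prove Part 2.

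Finally,

$$\mathcal Z(\mathbf u)=(I-\mathbf P^2)\mathbf z+\beta^{-1}\mathbf P(\mathbf M-\mathbf J)\mathbf A\mathbf x.$$

If $\mathbf J\mathbf z=0$, this vector lies in $\operatorname{Null}(\mathbf J)$ and has norm at most $\frac{17}{64}\|\mathbf z\|+\frac9{64}\|\mathbf x\|$. Part 3 follows from the Cauchy–Schwarz inequality, since $(17^2+9^2)/64^2<1/10$. ∎

## Appendix C: Proof of Lemma 4

We have $\sum_k\pi_{tk}=\alpha_t$ and $\sum_t\pi_{tk}=1/N$. Hence $\bar v=\sum_{t,k}\pi_{tk}\xi_{tk}=\bar r^T$, and $\bar v\in\operatorname{dom}\psi$. By (1),

$$\begin{aligned}&\psi_2(\xi_{tk})-\psi_2(v)+\langle\nabla\psi_1(y^t)+\omega^k,\xi_{tk}-v\rangle\\&\qquad\le\frac a{2\alpha_t}\Gamma_v(r^{t-1},\xi_{tk})+\frac{aN}2\Gamma_v(v^{k-1},\xi_{tk})+a\Gamma_v(v^0,\xi_{tk}).\end{aligned}$$

Multiply by $\pi_{tk}$ and sum. Apply Jensen's inequality to $\psi_2$. Apply it also to the three terms on the right, with $t$ fixed, with $k$ fixed, and over all cells, respectively. This gives

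$$\begin{aligned}&\psi_2(\bar v)-\psi_2(v)+\sum_t\alpha_t\langle\nabla\psi_1(y^t),r^t-v\rangle+\frac1N\sum_k\langle\omega^k,v^k-v\rangle\\&\qquad\le\frac a2\sum_t\Gamma_v(r^{t-1},r^t)+\frac a2\sum_k\Gamma_v(v^{k-1},v^k)+a\Gamma_v(v^0,\bar v).\end{aligned}\tag{7}$$

Next, $\bar r^t-y^t=\frac{\alpha_t}{\tau_t}(r^t-r^{t-1})$ and $L_\psi\alpha_t^2/\tau_t\le4L_\psi/T^2\le a$. Let $l_t$ be the linearization of $\psi_1$ at $y^t$. Smoothness and then convexity give

$$\begin{aligned}\tau_t\psi_1(\bar r^t)&\le\tau_{t-1}l_t(\bar r^{t-1})+\alpha_tl_t(r^t)+\tfrac a2\|r^t-r^{t-1}\|^2\\&\le\tau_{t-1}\psi_1(\bar r^{t-1})+\alpha_t\psi_1(v)+\alpha_t\langle\nabla\psi_1(y^t),r^t-v\rangle+\tfrac a2\|r^t-r^{t-1}\|^2.\end{aligned}$$

Sum over $t$, using $\tau_0=0$ and $\tau_T=1$, and add (7). The terms $\|r^t-r^{t-1}\|^2$ cancel, and the distances to $v$ telescope to the stated bound. ∎

## Appendix D: Proof of Lemma 5

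Write $b=b_s$ and $\mathbf d^k=\mathbf u^k-\mathbf u^{k-1}$, so that $\mathbf d^0=0$. The parameters satisfy $\|\mathbf B\|^2/N^2\le4\beta^2/N^2=ab$.

Add the inequalities of Lemma 4 for all primal and dual procedures. The sum of their left sides is $\operatorname{gap}(\bar{\mathbf w}_s,\mathbf w)-\Xi$, where

$$\begin{aligned}\Xi&=\frac1N\sum_{k=1}^N\langle\mathbf B(\mathbf d^{k-1}-\mathbf d^k),\boldsymbol\lambda^k-\boldsymbol\lambda\rangle\\&=\frac1N\sum_{k=1}^{N-1}\langle\mathbf B\mathbf d^k,\boldsymbol\lambda^{k+1}-\boldsymbol\lambda^k\rangle+\frac1N\langle\mathbf B\mathbf d^N,\boldsymbol\lambda-\boldsymbol\lambda^N\rangle.\end{aligned}$$

The term with index $k<N$ is at most $\frac a2\|\mathbf d^k\|^2+\frac b2\|\boldsymbol\lambda^{k+1}-\boldsymbol\lambda^k\|^2$. Put $\boldsymbol\lambda'=\boldsymbol\lambda^N+\mathbf B\mathbf d^N/(bN)$. Completing the square bounds the last term by

$$\tfrac a2\|\mathbf d^N\|^2+\tfrac b2\|\boldsymbol\lambda-\boldsymbol\lambda^N\|^2-\tfrac b2\|\boldsymbol\lambda-\boldsymbol\lambda'\|^2.$$

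All the positive terms in these bounds cancel against negative terms from Lemma 4. After discarding unused negative terms, we obtain

$$\operatorname{gap}(\bar{\mathbf w}_s,\mathbf w)\le2|\mathbf w-\mathbf w_s|_s^2-|\mathbf w-\bar{\mathbf w}_s|_s^2-|\bar{\mathbf w}_s-\mathbf w_s|_s^2-\tfrac b2\big(\|\boldsymbol\lambda-\mathbf r\|^2+\|\boldsymbol\lambda-\boldsymbol\lambda'\|^2\big).$$

Since $\check{\boldsymbol\lambda}_s=(\mathbf r+\boldsymbol\lambda')/2$, convexity gives (4). ∎

## Appendix E: Proof of Lemma 6

Fix $\lambda^*\in\Lambda^*$ and put $\boldsymbol\lambda^*=\mathbf 1\otimes\lambda^*$. For every $\lambda$ and $\mathbf u$, we have $\langle\mathbf 1\otimes\lambda,\mathbf B\mathbf u\rangle=\langle\lambda,A\mathbf x\rangle$. Strong convexity of $F$ therefore gives

$$\mathcal L(\bar{\mathbf u}_s,\boldsymbol\lambda^*)\ge-D^*+\tfrac12\|\bar{\mathbf x}_s-\mathbf x^*\|^2.\tag{8}$$

By Lemma 3(2), $\langle\mathbf e_s,\mathbf B\mathbf u^*\rangle=0$. Together with Jensen's inequality for $h^*$, this shows that every $\mathbf u$ satisfies

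$$\mathcal L(\mathbf u,\bar{\boldsymbol\lambda}_s)\le F(\mathbf x)+\langle\hat\lambda_s,A\mathbf x\rangle-h^*(\hat\lambda_s)+\langle\mathbf e_s,\mathbf B(\mathbf u-\mathbf u^*)\rangle.\tag{9}$$

At $\mathbf u=\mathbf u^*$, the right side is at most $-D^*$ by the Fenchel–Young inequality. Hence $\operatorname{gap}(\bar{\mathbf w}_s,\mathbf w^*)\ge0$.

Let $\hat{\mathbf x}$ minimize $F+\langle\hat\lambda_s,A\,\cdot\rangle$. Put $X=\|\hat{\mathbf x}-\mathbf x^*\|$ and $Y=\beta\|\mathbf e_s\|$. Strong convexity gives

$$-D(\hat\lambda_s)+\tfrac12X^2\le F(\mathbf x^*)+\langle\hat\lambda_s,A\mathbf x^*\rangle-h^*(\hat\lambda_s)\le-D^*,$$

so $X^2\le2G_s$.

Now choose $\mathbf u=(\hat{\mathbf x},\mathbf z^*+\beta\mathbf e_s)$ and $\mathbf w=(\mathbf u,\boldsymbol\lambda^*)$. By (8), (9) and Lemma 3(1),

$$\operatorname{gap}(\bar{\mathbf w}_s,\mathbf w)\ge\tfrac12\|\bar{\mathbf x}_s-\mathbf x^*\|^2+G_s+\tfrac78Y^2-\tfrac18XY.$$

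The primal part of the right side of (4) is at most $2a\|\mathbf u-\mathbf u_s\|^2\le\frac1{16}(X^2+Y^2+U_s)$. Since $\boldsymbol\lambda_{s+1}$ is the midpoint of $\bar{\boldsymbol\lambda}_s$ and $\check{\boldsymbol\lambda}_s$, the dual part is at most $2b_sR$, where

$$R=\|\boldsymbol\lambda_s-\boldsymbol\lambda^*\|^2-\|\boldsymbol\lambda_{s+1}-\boldsymbol\lambda^*\|^2-\tfrac12\|\bar{\boldsymbol\lambda}_s-\boldsymbol\lambda_s\|^2.$$

Using $XY\le(X^2+Y^2)/2$ and $X^2\le2G_s$, we obtain

$$\tfrac12\|\bar{\mathbf x}_s-\mathbf x^*\|^2+\tfrac34(G_s+Y^2)\le\tfrac1{16}U_s+2b_sR.\tag{10}$$

Lemma 3(2) and (3) give $U_{s+1}\le\frac{11}{10}\|\bar{\mathbf x}_s-\mathbf x^*\|^2+\frac1{10}U_s$. Multiply (10) by $\frac94$, and note that $\frac98\ge\frac{11}{10}$ and $\frac9{64}+\frac1{10}\le\frac14$. The result is

$$U_{s+1}+G_s+Y^2\le\tfrac14U_s+\gamma_sR,$$

which is (5).

Taking the nearest $\mathbf w^*$ and using $\gamma_{s+1}\le\gamma_s$ gives $\Phi_{s+1}\le\Phi_s-E_s$. Finally,

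$$\Phi_0\le\tfrac{50}{49}\|\mathbf x^*\|^2+2L_A\operatorname{dist}^2(0,\Lambda^*)\le2\Delta.\qquad∎$$

## Appendix F: Proofs of Theorems 1 and 2

Let $R_s$ be the Euclidean distance from $\boldsymbol\lambda_s$ to $\mathbf 1\otimes\Lambda^*$, so that $\Phi_s=U_s+\gamma_sR_s^2$. Put $\Phi_s^+=U_{s+1}+\gamma_sR_{s+1}^2$. By (5),

$$\Phi_s^+\le\Phi_s-E_s\le\tfrac14U_s+\gamma_sR_s^2.$$

**Theorem 1.** For $s\ge1$, the bound $\nu_s\le2\nu_{s-1}$ gives

$$\nu_s^2\Phi_s^+\le\nu_{s-1}^2U_s+2\beta^2R_s^2=\nu_{s-1}^2\Phi_{s-1}^+.$$

Thus $\Phi_{s+1}\le\Phi_s^+\le2\Delta/\nu_s^2\le8\Delta/\nu_{s+1}^2$. Also $\frac34\sum_sU_s\le\Phi_0$, so $\mathbf x_s\to\mathbf x^*$.

**Theorem 2.** The triangle inequality and orthogonality give

$$R_s^2\le2\|\bar{\boldsymbol\lambda}_s-\boldsymbol\lambda_s\|^2+2\|\mathbf e_s\|^2+2n\operatorname{dist}^2(\hat\lambda_s,\Lambda^*).$$

Since $G_s\le E_s\le\Phi_s\le2\Delta$, Condition 1 applies to $\hat\lambda_s$. With $\gamma_s=2\beta^2/\nu_s^2$ and $\nu_s\ge1$, we get

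$$\Phi_s\le4E_s+\frac{4L_AH^2}{\nu_s^2}\,\Phi_s^{2\theta}.$$

If $E_s<\Phi_s/8$, this gives the second alternative in (6). For $\theta=\frac12$, that alternative reads $\nu_s^2<16\kappa_D$. The stated choice of $\nu_s$ excludes it, so $\Phi_{s+1}\le\frac78\Phi_s$ for all $s$. ∎

## Appendix G: Proof of Lemma 7

The two norms satisfy $\frac1{64}\|\cdot\|_s^2\le|\cdot|_s^2\le\frac29\|\cdot\|_s^2$. Let $\mathbf w^*$ attain $\Phi_s$.

*First inequality.* By (5), $\|\mathbf w_{s+1}-\mathbf w_s\|_s\le2\sqrt{\Phi_s}$. The gap at $\mathbf w^*$ is nonnegative, so (4) gives $|\bar{\mathbf w}_s-\mathbf w_s|_s^2\le2|\mathbf w^*-\mathbf w_s|_s^2$. Hence $\rho_s^2\le(4+\frac{256}9)\Phi_s\le36\Phi_s$.

*Second inequality.* The numbers $\sqrt{\Phi_s}$ and $\sqrt{\Phi_s^+}$ are the distances of $\mathbf w_s$ and $\mathbf w_{s+1}$ to $\mathcal W^*$ in the norm $\|\cdot\|_s$. They differ by at most $\rho_s$. Thus $E_s\le\Phi_s-\Phi_s^+\le2\rho_s\sqrt{\Phi_s}$.

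*Third inequality.* The four norms attached to epochs $s$ and $s+1$ are equivalent up to absolute constants. Write

$$\boldsymbol\delta=(\boldsymbol\delta_u,\boldsymbol\delta_\lambda)=\bar{\mathbf w}_{s+1}-\bar{\mathbf w}_s,\qquad\sigma=|\boldsymbol\delta|_{s+1}.$$

Since $\check{\boldsymbol\lambda}_s=2\boldsymbol\lambda_{s+1}-\bar{\boldsymbol\lambda}_s$, the points $\mathbf w_s$, $\mathbf w_{s+1}$ and $(\bar{\mathbf u}_s,\check{\boldsymbol\lambda}_s)$ all lie within $O(\rho_s)$ of $\bar{\mathbf w}_s$.

Apply (4) in epoch $s$ at $\bar{\mathbf w}_{s+1}$, and in epoch $s+1$ at $\bar{\mathbf w}_s$. Replacing the three points above by $\bar{\mathbf w}_s$ changes each square by $O(\rho_s^2+\rho_s\sigma)$. Therefore

$$\begin{aligned}\operatorname{gap}(\bar{\mathbf w}_s,\bar{\mathbf w}_{s+1})&\le|\boldsymbol\delta|_s^2-b_s\|\boldsymbol\delta_\lambda\|^2+O(\rho_s^2+\rho_s\sigma),\\
\operatorname{gap}(\bar{\mathbf w}_{s+1},\bar{\mathbf w}_s)&\le-2\sigma^2+O(\rho_s^2+\rho_s\sigma).\end{aligned}$$

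The two gaps sum to zero, and $|\boldsymbol\delta|_s^2-b_s\|\boldsymbol\delta_\lambda\|^2=a\|\boldsymbol\delta_u\|^2\le\sigma^2$. Hence $\sigma=O(\rho_s)$, and so $|\bar{\mathbf w}_{s+1}-\mathbf w_{s+1}|_{s+1}=O(\rho_s)$.

It remains to bound the three blocks of $\mathbf w_{s+2}-\mathbf w_{s+1}$.

- The $\mathbf x$ block equals $\bar{\mathbf x}_{s+1}-\mathbf x_{s+1}$, which was just bounded.
- Inequality (4) in epoch $s+1$, at $\mathbf w=\bar{\mathbf w}_{s+1}$, gives $b_{s+1}\|\bar{\boldsymbol\lambda}_{s+1}-\check{\boldsymbol\lambda}_{s+1}\|^2\le|\bar{\mathbf w}_{s+1}-\mathbf w_{s+1}|_{s+1}^2$. Thus the weighted norm of the $\boldsymbol\lambda$ block is $O(\rho_s)$.
- By linearity, $\mathbf z_{s+2}-\mathbf z_{s+1}=\mathcal Z(\mathbf x_{s+2}-\mathbf x_{s+1},\mathbf z_{s+1}-\mathbf z_s)$. Its norm is $O(\rho_s)$ by Lemma 3(3). ∎

## Appendix H: Proof of Theorem 3

Fix any $s$ with $\|\mathbf x_s-\mathbf x^*\|^2>\epsilon$. We show that

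$$s+1=O(\log(\Delta/\epsilon)),\qquad\sum_{s'\le s}\nu_{s'}=O(\mathcal N(\epsilon)).\tag{11}$$

The theorem then follows from the costs in Section V-A. Take $S$ to be one more than the largest such $s$, or zero if there is none.

Let epoch $s$ belong to stage $\ell$. Among epochs $0,\dots,s$, let $m_j$ be the number in stage $j$. Let $\Phi_{[j]}$ and $\rho_{[j]}$ be the values at the first epoch of stage $j$. Then $\Phi_{[j]}\ge\Phi_s>\epsilon$ for $j\le\ell$, and the sum in (11) equals $\sum_{j\le\ell}2^jm_j$.

*Step 1: lengths of the stages.* Every test before the last counted epoch of a stage has succeeded. At most 80 epochs separate that epoch from the latest of these tests, or from the first epoch of the stage if there is no such test.

Put $c_1=4c_0^{81}$. By Lemma 7, the residual in the last counted epoch of stage $j$ is at most $c_12^{-m_j/80}\rho_{[j]}$. The same bound holds for $\rho_{[j+1]}$ when $j<\ell$. Consequently, for every $j\le\ell$,

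$$\tfrac34\epsilon<E_s\le2\rho_s\sqrt{\Phi_s}\le12\,c_1^{\ell-j+1}\,2^{-(m_j+\dots+m_\ell)/80}\,\Phi_{[j]}.$$

Taking logarithms gives

$$m_j+\dots+m_\ell=O\big(1+\ell-j+\log(\Phi_{[j]}/\epsilon)\big).\tag{12}$$

Below we use the elementary bound $\sum_{0\le j\le\ell^*}2^j(1+\ell^*-j)=O(2^{\ell^*})$.

*Step 2: regime (i).* Theorem 1 gives $\Phi_{[j]}\le8\Delta4^{-j}$. Define $\ell^*$ by $4^{\ell^*}=8\Delta/\epsilon$. Then $\ell\le\ell^*$ and $\log_2(\Phi_{[j]}/\epsilon)\le2(\ell^*-j)$. Inequality (12) with $j=0$ proves the first claim in (11). Summing (12) with weights $2^j$ gives $\sum_j2^jm_j=O(\sqrt{\Delta/\epsilon})$.

*Step 3: failed tests.* Suppose that a test compares epochs $s'$ and $s'+80$, and that $E\ge\Phi/8$ in all of the epochs $s',\dots,s'+79$. Lemma 7 gives $\sqrt{\Phi_{s'}}\le16\rho_{s'}$. Hence

$$\rho_{s'+80}\le6(7/8)^{40}\sqrt{\Phi_{s'}}\le96(7/8)^{40}\rho_{s'}\le\tfrac12\rho_{s'},$$

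and the test succeeds. Under Condition 1, every completed stage therefore contains an epoch satisfying the second alternative in (6). Since $\Phi$ is nonincreasing,

$$4^j\,\Phi_{[j]}^{1-2\theta}\le32L_AH^2\qquad(1\le j\le\ell).\tag{13}$$

*Step 4: regime (ii).* Define $\ell^*$ by $4^{\ell^*}=32L_AH^2\epsilon^{2\theta-1}$. For $1\le j\le\ell$, inequality (13) gives $j\le\ell^*$ and

$$\log_2(\Phi_{[j]}/\epsilon)\le\frac{2(\ell^*-j)}{1-2\theta}.$$

By (12), these stages contribute $O(2^{\ell^*}/(1-2\theta))$. Stage 0 contributes $O(\log(\Delta/\epsilon))$ by Step 2.

*Step 5: regime (iii).* Define $\ell^*$ by $4^{\ell^*}=64\kappa_D$. Inequality (13) gives $\ell\le\ell^*$, and Theorem 1 gives

$$\log_2(\Phi_{[j]}/\epsilon)\le2(\ell^*-j)+\log_2\Big(2+\frac\Delta{\kappa_D\epsilon}\Big).$$

Substituting in (12) and summing with weights $2^j$ proves (11). ∎

## Appendix I: Proof of Theorem 4

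All instances have $h_1=0$ and $\mu_i=1$.

**1) The network.** Put $\ell=\lfloor\sqrt{\kappa_C}/8\rfloor$ and $m=2+\lfloor\log_2\chi\rfloor$. Arrange the agents in layers $j=-\ell m,\dots,\ell m$ of sizes $n_j=2^{\lfloor m-|j|/\ell\rfloor}$. Join every pair of agents in adjacent layers $j,j'$ by an edge of weight $1/\max\{n_j,n_{j'}\}$. Let $C$ be the weighted Laplacian.

There are $n\le3\ell2^m\le12\ell\chi$ agents. At each end, the outermost $\ell$ layers are single agents. Call these two sets $\mathcal I_{\rm odd}$ and $\mathcal I_{\rm even}$. Their distance is at least

$$\ell m=\Omega\big(\sqrt{\kappa_C}(1+\log\chi)\big).$$

Weighted degrees lie in $[\frac12,2]$, so $\overline\eta(C)\le4$. On vectors that sum to zero in every layer, $C$ acts as multiplication by the degree. The orthogonal complement of these vectors consists of the vectors with a constant value $v_j$ on each layer $j$.

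For such a vector, put $y_j=v_j-v_0$. Since $\sum_{i\ge j}n_i\le2\ell n_j$ for $j\ge1$,

$$\sum_{j\ge1}n_jy_j^2=\sum_{j\ge1}(y_j^2-y_{j-1}^2)\sum_{i\ge j}n_i\le4\ell\sum_{j\ge1}n_j|y_j|\,|y_j-y_{j-1}|.$$

The Cauchy–Schwarz inequality gives $\sum_{j\ge1}n_jy_j^2\le16\ell^2\sum_{j\ge1}n_j(v_j-v_{j-1})^2$, and the same holds on the negative side. The total edge weight between layers $j-1$ and $j$ is $n_j$ for $j\ge1$. Thus, for $v\perp\mathbf 1$,

$$\|v\|^2\le\|v-v_0\mathbf 1\|^2\le16\ell^2\,v^\top Cv.$$

The condition number of $C$ is therefore at most $64\ell^2\le\kappa_C$.

**2) The chain.** Let $\kappa\ge96$ and $V>3\epsilon$ be parameters, to be chosen in step 5. Put $\mu=L_A/\kappa$ and $\sigma=L_A/48$. Define $q\in[\frac12,1)$ by $(1-q)^2/q=\mu/\sigma$. Then

$$\ln(1/q)\le(1-q)/\sqrt q\le7/\sqrt\kappa.$$

In $\mathbb R^{\bar p}$, with $\bar p$ large, let $a_j=e_j-e_{j+1}$ for $j<\bar p$ and $a_{\bar p}=\sqrt{1-q}\,e_{\bar p}$. Vectors $a_j$ of the same parity have disjoint supports and squared norms at most 2. For a scale $\zeta>0$, define

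$$Q=\mu I+\sigma\sum_ja_ja_j^\top,\qquad c=\zeta\sigma(1-q)e_1,\qquad v^*_j=\zeta q^j.$$

Direct substitution gives $Qv^*=c$ and $V_0:=v^{*\top}Qv^*=\zeta^2\sigma q(1-q)$. Summing geometric series gives, for $k<\bar p$,

$$\sigma\sum_{j>k}(a_j^\top v^*)^2\ge\frac{V_0q^{2k+1}}{1+q}\ge\frac{V_0}3q^{2k},\qquad\sum_{j>k}(v_j^*)^2=\frac{V_0}\mu\cdot\frac{q^{2k}-q^{2\bar p}}{1+q}.\tag{14}$$

Put $k_0=\frac{\sqrt\kappa}{14}\ln\frac V{3\epsilon}$, so that $\frac V3q^{2k}>\epsilon$ for $k<k_0$. Choose $\bar p$ with $q^{2\bar p}\le q^{2k_0}/3$. For $k<k_0$, the second sum in (14) is then at least $\frac{V_0}{3\mu}q^{2k}$.

**3) Matrix products and rounds.** Choose $\zeta$ so that $V_0=V$. Let $f_i=\frac12\|\cdot\|^2$ and $g_i=0$. Give each agent in $\mathcal I_{\rm odd}$ the columns $\sqrt{\sigma/\ell}\,a_j$ with $j$ odd, and each agent in $\mathcal I_{\rm even}$ those with $j$ even. Give every other agent a zero column. Complete the instance in either of two ways:

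- Set $h^*(\lambda)=\frac\mu2\|\lambda\|^2-c^\top\lambda$. This instance is in Case 1.
- Set $h=\iota_{\{-c\}}$ and append the columns of $\sqrt{\mu/n}\,I$ to every $A_i$. This instance is in Cases 2 and 3.

Both instances satisfy (2), because $4\sigma+\mu\le L_A$ and $2\sigma n/\ell+\mu\le\chi L_A$. In both, $D(\lambda)=\frac12\lambda^\top Q\lambda-c^\top\lambda$, $\lambda^*=v^*$ and $\mathbf x^*=-A^\top v^*$. Hence

$$D\text{ is }\mu\text{-strongly convex},\qquad\|\mathbf x^*\|^2\le V,\qquad\mu\|\lambda^*\|^2\le V.\tag{15}$$

Give index $j$ to the $j$th dual coordinate, and to every primal coordinate whose column was built from $a_j$ or $e_j$. Coordinates of zero columns remain zero. Call the largest index of a nonzero coordinate the *depth* of a vector. By (14), an output of depth less than $k_0$ has squared error greater than $\epsilon$.

A proximal map of $h^*$ can create depth 1. Apart from this, depth increases only when an owner of $a_k$ applies $A_i$ to a vector of depth $k$, and it then increases by one. So at least $k_0-1$ matrix products are needed.

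Consecutive increases of the maximum depth occur in opposite sets $\mathcal I_{\rm odd}$ and $\mathcal I_{\rm even}$. Between two such increases, a vector of the current maximum depth must travel from one set to the other. So at least $\ell m(k_0-2)$ rounds are needed.

**4) Proximal steps.** On the same network, choose $\zeta$ so that $nV_0/\mu=V$. Let every $A_i$ have the rows $\sqrt{\sigma/n}\,a_j^\top$ with $j$ odd. Set

$$f_i(x)=\tfrac12\|x\|^2-\frac{c^\top x}\mu,\qquad g_i(x)=\frac\sigma{2\mu}\sum_{j\text{ even}}(a_j^\top x)^2,\qquad h=\frac1{2\mu}\|\cdot\|^2.$$

Condition (2) holds because $n\|A_i\|^2\le2\sigma$. By symmetry and uniqueness, all $x_i^*$ coincide. When all $x_i$ equal $x$, the objective is $\frac n\mu(\frac12x^\top Qx-c^\top x)$. Hence $x_i^*=v^*$ and $\lambda^*=A\mathbf x^*/\mu$, and (15) holds again.

Only a proximal step on some $g_i$ can link an even coordinate to the next one. After $r$ such steps, all primal vectors are supported on the first $2r+2$ coordinates. By (14), accuracy $\epsilon$ requires $r\ge k_0/2-1$.

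**5) Choice of parameters.** By (15), $\|\mathbf x^*\|^2+L_A\|\lambda^*\|^2\le2\kappa V$. It suffices to choose $\kappa$ and $V$ so that $2\kappa V\le\Delta$, the required growth holds, and $k_0=\Omega(\mathcal N(\epsilon))$.

In regime (i), take $V=9\epsilon$ and $\kappa=\Delta/(18\epsilon)$. In regime (iii), take $\kappa=\kappa_D$ and $V=\Delta/(2\kappa_D)$.

In regime (ii), take $V=9\epsilon$ and $\mu=4V^{1-2\theta}/H^2$, that is, $\kappa=L_AH^2V^{2\theta-1}/4$. Then $\kappa\ge96$ and $2\kappa V\le\Delta$ for small $\epsilon$. Add to $h^*$ the indicator of the ball of radius $\sqrt{V/\mu}$ centered at the origin. By (15), the pair $(\mathbf x^*,\lambda^*)$ remains optimal. The new proximal map only rescales the output of the old one, so the support arguments above are unchanged. For $\lambda$ in the ball and $t=D(\lambda)-D^*$,

$$\|\lambda-\lambda^*\|\le2\sqrt{\min\{V,t\}/\mu}\le2\mu^{-1/2}V^{1/2-\theta}t^\theta=Ht^\theta.$$

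So Condition 1 holds. In all three regimes, $k_0=\Omega(\mathcal N(\epsilon))$ and $k_0\to\infty$ as $\epsilon\to0$. This proves items 1 and 2.

**6) Gradients.** Take $A=0$, $h=0$ and all $g_j=0$. Then $\operatorname{dom}D=\{0\}$, so Condition 1 holds for all parameters. Use the chain with $\kappa=\kappa_i$ and $V=V_0/\mu=\Delta$. Set

$$f_i(x)=\frac1\mu\Big(\frac12x^\top Qx-c^\top x\Big),$$

and $f_j=\frac12\|\cdot\|^2$ for $j\ne i$. The function $f_i$ is 1-strongly convex and $\kappa_i$-smooth, and $\|\mathbf x^*\|^2\le\Delta$. Each evaluation of $\nabla f_i$ adds at most one coordinate to the support. By (14), at least $k_0=\Omega(\sqrt{\kappa_i}\log(\Delta/\epsilon))$ evaluations are needed. ∎
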